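\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pin}{p_{\mathrm{in}}^{(t)}}
\newcommand{\pout}{p_{\mathrm{out}}^{(t)}}
\newcommand{\brho}{\boldsymbol{\rho}_{\varepsilon}}

\title{A Two-Eigenvector Proof for Semi-Supervised Learning\\ with the Power Mean Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semi-supervised classification on multilayer graphs, regularized by the power mean Laplacian. Mercado, Tudisco and Hein proved that, on the expected graph of a Multilayer Stochastic Block Model, the test error is zero exactly when a scalar power mean lies below a threshold. We give a short, self-contained proof of their theorem in full generality. The difference of two label vectors is a sum of two eigenvectors shared by all layers, and these cancel at every unlabeled node. The exact classification margin follows at once, with no eigenbasis and no case distinction.
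\end{abstract}

\section{Introduction}

In graph-based Semi-Supervised Learning a few nodes carry labels, and the edges are used to infer the labels of the rest. Typically each class receives a score vector that fits the known labels and is smooth with respect to a graph Laplacian~\cite{ZGL,Zhou}.

When the graph has several layers, their Laplacians must first be merged. Mercado, Gautier, Tudisco and Hein~\cite{MGTH} did this with a matrix power mean. For the expected graph of a block model, they found the inequality that decides whether the informative eigenvectors lie at the bottom of the spectrum. The main theorem of Mercado, Tudisco and Hein~\cite[Theorem~1]{MTH} says that the same inequality characterizes zero test error in semi-supervised learning. The proof in~\cite{MTH}, which is the only one we know, rests on four lemmas. It builds an orthogonal eigenbasis from an ordering of the classes, expands the solution in that basis, derives three formulas for its entries, and compares them in two further cases.

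Expected block models have also been used to study diffusion on a single layer. Kloumann, Ugander and Kleinberg~\cite{KUK} show that the gap between the mean landing probabilities of a random walk inside and outside its starting class is governed by one eigenvalue. Avrachenkov and Dreveton~\cite{AD19,AD24} prove recovery guarantees by perturbing the solution on the expected graph, and Bonald and de Lara~\cite{BL} prove consistency of a centered heat diffusion on a deterministic block model.

In this paper we prove the theorem of~\cite{MTH} by subtracting the label vectors of two classes \emph{before} solving the linear system. Only two eigenvectors are then involved, however many classes there are, and no individual score has to be computed. The ingredients are familiar. Signed label vectors are standard for two classes (see e.g.~\cite{AD24}), and Lemma~\ref{lem:common} comes from~\cite{MGTH}. The proof in~\cite{MTH} already notes that differences of class indicators are eigenvectors, and that a multiple of the label vector contributes nothing at unlabeled nodes. Our contribution is the splitting~\eqref{eq:split}, through which these facts alone give the theorem. Each of them is proved below.

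\section{The Power Mean Laplacian}

Consider $T$ layers on the nodes $v_1,\dots,v_n$. Layer $t$ has a symmetric nonnegative adjacency matrix $W^{(t)}$ and a diagonal matrix $D^{(t)}$ of positive degrees. Fix a power $p\in\R$ and a shift $\eps\ge0$, with $\eps>0$ if $p\le0$. The shifted normalized Laplacians
\[
 A_t=(1+\eps)I-(D^{(t)})^{-1/2}\,W^{(t)}(D^{(t)})^{-1/2}
\]
are symmetric, with eigenvalues at least $\eps$. Put $\varphi(a)=a^p$ for $p\neq0$ and $\varphi(a)=\log a$ for $p=0$. The scalar power mean and the \textbf{Power Mean Laplacian}~\cite{MGTH} are
\[
 m_p(a_1,\dots,a_T)=\varphi^{-1}\Big(\frac1T\sum_{t=1}^T\varphi(a_t)\Big),
 \qquad
 L_p=\varphi^{-1}\Big(\frac1T\sum_{t=1}^T\varphi(A_t)\Big).
\]
As usual, a function $g$ of a symmetric matrix $A$ is defined by $g(A)x=g(a)x$ whenever $Ax=ax$. In particular, $L_p$ is positive semidefinite.

\section{Classification with the Power Mean Laplacian}

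The nodes are partitioned into $k\ge2$ classes $\cC_1,\dots,\cC_k$. Let $Y^{(r)}\in\R^n$ be the indicator vector of the labeled nodes of $\cC_r$. For $\lambda>0$, the method of~\cite{MTH} gives class $r$ the score vector
\begin{equation}\label{eq:scores}
 f^{(r)}=\argmin_{f\in\R^n}\ \|f-Y^{(r)}\|^2+\lambda f^{\top}L_pf=(I+\lambda L_p)^{-1}Y^{(r)},
\end{equation}
and assigns each unlabeled node to the class with the highest score. The \textbf{margins} of an unlabeled node $v_i\in\cC_r$ are the numbers $f^{(r)}_i-f^{(s)}_i$ with $s\ne r$. As in~\cite{MTH}, \textbf{zero test error} means that all margins of all unlabeled nodes are strictly positive.

\section{Multilayer Stochastic Block Model}

In this section we state the results; their proofs are in the appendices. All classes have size $c=n/k$. Layer $t$ has edge probability $\pin$ within a class and $\pout$ between classes, not both zero. As in~\cite{MTH}, we work on the expected graph and write its matrices in calligraphic letters. Thus $\cW^{(t)}_{ij}=\pin$ if $v_i,v_j$ lie in the same class (including $i=j$), and $\cW^{(t)}_{ij}=\pout$ otherwise. Each expected layer is regular, so
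\begin{equation}\label{eq:layers}
 \cA_t=(1+\eps)I-\frac{\cW^{(t)}}{c\,\big(\pin+(k-1)\pout\big)}.
\end{equation}
Define $\brho\in[\eps,\infty)^T$ by
\[
 (\brho)_t=1+\eps-\frac{\pin-\pout}{\pin+(k-1)\pout}.
\]

\subsection{Balanced Labels}

The following is Theorem~1 of~\cite{MTH}, together with the value of the margin.

\begin{theorem}\label{thm:main}
Suppose that every class has $\ell$ labeled nodes, where $0<\ell<c$. On the expected graph, every margin of every unlabeled node equals
\begin{equation}\label{eq:margin}
 \frac{\ell}{c}\left(\frac{1}{1+\lambda m_p(\brho)}-\frac{1}{1+\lambda(1+\eps)}\right).
\end{equation}
Consequently, the test error is zero if and only if $m_p(\brho)<1+\eps$.
\end{theorem}

The formula also shows how the method fails. At the threshold all $k$ scores tie at each unlabeled node, and above it the true class has the lowest score. We next recover the two corollaries drawn in~\cite{MTH}. In both, the shift is held fixed and is positive whenever a nonpositive power occurs.

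\begin{corollary}\label{cor:limits}
The limits $\cL_{\pm\infty}=\lim_{p\to\pm\infty}\cL_p$ exist. In the setting of Theorem~\ref{thm:main},
\begin{itemize}
 \item $\cL_{\infty}$ has zero test error exactly when every layer satisfies $\pin>\pout$;
 \item $\cL_{-\infty}$ has zero test error exactly when some layer satisfies $\pin>\pout$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:monotone}
In the setting of Theorem~\ref{thm:main}, zero test error at a power $q$ implies zero test error at every power $p\le q$.
\end{corollary}

\subsection{Unbalanced Labels}

The same splitting gives the remaining theorems of~\cite{MTH}. Let $\cC_r$ have $n_r\ge1$ labeled nodes, and let at least one node be unlabeled.

\begin{theorem}\label{thm:unbalanced}
On the expected graph, the test error of~\eqref{eq:scores} is zero if
\begin{equation}\label{eq:unbalanced}
 m_p(\brho)<\eps+\frac{1}{1+\gamma(R-1)},
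 \qquad\text{where}\quad
 R=\frac{\max_r n_r}{\min_r n_r},\quad
 \gamma=\frac{1+\lambda(1+\eps)}{k(1+\lambda\eps)}.
\end{equation}
This condition is also necessary if every class has an unlabeled node.
\end{theorem}

The case $k=2$, $\lambda=1$ is treated in~\cite{MTH}. There $\gamma\le1$, so $m_p(\brho)<1/R$ suffices, which is Theorem~2 of that paper. Its Theorem~3, stated next, removes the dependence on $R$ by reweighting the labels.

\begin{theorem}\label{thm:weighted}
Replace each $Y^{(r)}$ in~\eqref{eq:scores} by $(n/n_r)Y^{(r)}$. Then the test error on the expected graph is zero if and only if $m_p(\brho)<1+\eps$.
\end{theorem}

\appendix
\section*{Appendices}

The proofs follow the order of the statements:
\begin{itemize}
 \item Sections~\ref{app:aux} and~\ref{app:main} are the entire proof of Theorem~\ref{thm:main};
 \item Section~\ref{app:cor} deduces Corollaries~\ref{cor:limits} and~\ref{cor:monotone};
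 \item Sections~\ref{app:unbalanced} and~\ref{app:weighted} adapt the argument to Theorems~\ref{thm:unbalanced} and~\ref{thm:weighted}.
\end{itemize}
We write $m=m_p(\brho)$, $\one_{\cC_r}$ for the indicator vector of $\cC_r$, and $\one$ for the all-ones vector.

\section{Auxiliary Result}\label{app:aux}

\begin{lemma}[\cite{MGTH}]\label{lem:common}
If $A_tx=a_tx$ with $a_t\ge\eps$ for all $t$, then $L_px=m_p(a_1,\dots,a_T)\,x$.
\end{lemma}

\begin{proof}
By the definition of a matrix function, $\frac1T\sum_t\varphi(A_t)$ multiplies $x$ by $\frac1T\sum_t\varphi(a_t)$. Now apply the same definition to $\varphi^{-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix two classes $r\ne s$ and define $h,z$ by
\begin{equation}\label{eq:split}
 Y^{(r)}-Y^{(s)}=h+z,\qquad h=\frac{\ell}{c}\,(\one_{\cC_r}-\one_{\cC_s}).
\end{equation}
Both $Y^{(r)}-Y^{(s)}$ and $h$ sum to $\ell$ on $\cC_r$, sum to $-\ell$ on $\cC_s$, and vanish elsewhere. So $z$ sums to zero on every class. The rows of $\cW^{(t)}$ are constant on classes, and hence $\cW^{(t)}z=0$. Also $\cW^{(t)}\one_{\cC_j}=c(\pin-\pout)\one_{\cC_j}+c\,\pout\one$ for every $j$, and hence $\cW^{(t)}h=c(\pin-\pout)h$. By~\eqref{eq:layers},
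\[
 \cA_th=(\brho)_t\,h,\qquad \cA_tz=(1+\eps)z\qquad\text{for all }t.
\]
Lemma~\ref{lem:common} gives $\cL_ph=mh$ and $\cL_pz=(1+\eps)z$, so
\[
 f^{(r)}-f^{(s)}=(I+\lambda\cL_p)^{-1}(h+z)=\frac{h}{1+\lambda m}+\frac{z}{1+\lambda(1+\eps)}.
\]
At an unlabeled node $v_i\in\cC_r$ both label vectors vanish, so $z_i=-h_i=-\ell/c$. This gives~\eqref{eq:margin}, which is positive if and only if $m<1+\eps$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:limits} and~\ref{cor:monotone}}\label{app:cor}

We use the classical facts that $m_p(a_1,\dots,a_T)$ is nondecreasing in $p$, tends to $\max_ta_t$ as $p\to\infty$, and tends to $\min_ta_t$ as $p\to-\infty$~\cite[Ch.~3]{Bullen}.

\begin{proof}
Corollary~\ref{cor:monotone} follows from Theorem~\ref{thm:main} and $m_p(\brho)\le m_q(\brho)$.

For Corollary~\ref{cor:limits}, note that $\cL_p$ multiplies
\begin{itemize}
 \item[(i)] constant vectors by $\eps$;
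 \item[(ii)] vectors that are constant on each class and have total sum zero by $m$;
 \item[(iii)] vectors that sum to zero on every class by $1+\eps$.
\end{itemize}
Here (i) follows from $\cA_t\one=\eps\one$ and Lemma~\ref{lem:common}. Items (ii) and (iii) follow as in Section~\ref{app:main}, since the differences $\one_{\cC_r}-\one_{\cC_s}$ span the space in (ii). The three spaces span $\R^n$ and do not depend on $p$, so $\cL_{\pm\infty}$ exist and are positive semidefinite. By continuity,~\eqref{eq:margin} holds for $\cL_\infty$ with $\max_t(\brho)_t$ in place of $m$, and for $\cL_{-\infty}$ with $\min_t(\brho)_t$. Finally, $(\brho)_t<1+\eps$ is equivalent to $\pin>\pout$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbalanced}}\label{app:unbalanced}

\begin{proof}
For $r\neq s$ write
\[
 Y^{(r)}-Y^{(s)}=u+(h-u)+z,\qquad
 u=\frac{n_r-n_s}{n}\,\one,\qquad
 h=\frac{n_r\one_{\cC_r}-n_s\one_{\cC_s}}{c}.
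\]
The three summands lie in the spaces (i), (ii) and (iii) of Section~\ref{app:cor}, respectively. At an unlabeled node $v_i\in\cC_r$ we have $z_i=-h_i=-n_r/c$. With $\sigma(a)=1/(1+\lambda a)$, it follows that
\[
 f^{(r)}_i-f^{(s)}_i=\frac{n_r}{c}\big(\sigma(m)-\sigma(1+\eps)\big)-\frac{n_s-n_r}{n}\big(\sigma(\eps)-\sigma(m)\big).
\]
Since $\sigma(a)-\sigma(b)=\lambda(b-a)\sigma(a)\sigma(b)$, this equals the positive number $\frac{n_r}{c}\lambda\sigma(m)\sigma(1+\eps)$ times
\[
 1-(m-\eps)\big(1+\gamma(n_s/n_r-1)\big).
\]
As $m\ge\eps$, the last expression is smallest when $n_s/n_r=R$, and its value there is positive exactly when~\eqref{eq:unbalanced} holds. This proves sufficiency. If every class has an unlabeled node, then every ordered pair $r\neq s$ occurs among the margins, which proves necessity.
\end{proof}

\section{Proof of Theorem~\ref{thm:weighted}}\label{app:weighted}

\begin{proof}
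Section~\ref{app:main} uses only that each $Y^{(r)}$ is supported on the labeled nodes of $\cC_r$, and that all these vectors have the same sum $\ell>0$. The reweighted vectors satisfy this with $\ell=n$.
\end{proof}

\end{document}
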